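# Catoni's estimator on function classes without an envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which classes of functions Catoni's mean estimator satisfies a uniform central limit theorem. For the empirical mean it is necessary that, asymptotically, no function of the class take a value of order $\sqrt n$ on the sample. We show that Catoni's estimator with a bounded truncation function only needs the number of such values per function to stay bounded. For pregaussian classes satisfying a distribution-free entropy condition, this is necessary and sufficient. When it fails, no monotone mean estimator attains the rate $n^{-1/2}$ uniformly over the class. We also prove a finite-sample bound in terms of $\gamma_2$ under the $L_2(P)$ distance. The results apply to classes whose envelope is infinite everywhere.

## 1. Introduction

Robust mean estimators are usually motivated by confidence: with two moments, they achieve the deviations that the empirical mean has for Gaussian data. In statistical learning many means are estimated at once, and heavy tails cause a second difficulty that is unrelated to the confidence level. Each function of a class may be well behaved while, at every sample point, some function is huge. This paper determines how far robust estimation overcomes that difficulty.

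Let $X,X_1,X_2,\ldots$ be i.i.d. with distribution $P$, and let $\mathcal F$ be a class of real functions with
$$\sup_{f\in\mathcal F}\mathbb E f(X)^2\le v. \tag{1}$$
We take $\mathcal F$ countable to avoid questions of measurability. Given a truncation function $\phi$ and $\alpha>0$, Catoni's estimator [7] of $m_f=\mathbb Ef(X)$ is a zero $\widehat\mu_f$ of
$$\widehat r_f(\mu)=\frac1{n\alpha}\sum_{i=1}^n\phi\big(\alpha(f(X_i)-\mu)\big).$$
Brownlees, Joly and Lugosi [6] proposed minimizing $\widehat\mu_f$ over $\mathcal F$. The resulting excess risk is at most $2\sup_f|\widehat\mu_f-m_f|$. Their first bound measures the size of the class by
$$\frac{\gamma_2(\mathcal F,d)}{\sqrt n}+\frac{\gamma_1(\mathcal F,D)}n,$$
where $\gamma_1,\gamma_2$ are Talagrand's functionals [20] and $d,D$ are the $L_2(P)$ and supremum distances. Their second bound uses $\gamma_2$ under the empirical $L_2$ distance $d_{\mathbb X}$. The main later bounds for robust estimators use the expected supremum of the ordinary empirical or Rademacher process; see Lugosi and Mendelson [12], Minsker [15], Lecué, Lerasle and Mathieu [10], Mathieu and Minsker [13] and Oliveira and Resende [18].

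All these bounds require the *envelope* $F=\sup_f|f|$ to be finite. They say nothing, for example, about the Coulomb potential $\theta\mapsto\mathbb E\|X-\theta\|^{-1}$ of a bounded density in $\mathbb R^3$, whose empirical version has a pole at each observation. Are there classes on which Catoni's estimator has a Gaussian limit although the empirical mean does not, and which are they?

The answer is expressed through the largest number of large values that a single function takes on the sample,
$$N_n=\sup_{f\in\mathcal F}\#\big\{i\le n:\ |f(X_i)|>\sqrt{nv}\big\}.$$
Alexander [1] proved that a VC-subgraph class is Donsker if and only if it is pregaussian and $t^2\mathbb P\{F(X)>t\}\to0$. The second condition says precisely that $N_n\to0$ in probability. We show that for Catoni's estimator it is replaced by
$$N_n\ \text{ is bounded in probability},$$
and that no monotone estimator can do with less. The theorem holds for VC-subgraph classes and for many infinite-dimensional ones.

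**Remark (Truncation function).** Throughout, $\phi$ is nondecreasing, $1$-Lipschitz, constant on $(-\infty,-1]$ and on $[1,\infty)$, and satisfies $|\phi(x)-x|\le|x|^3$. Examples are Huber's function $\max(-1,\min(x,1))$ and Catoni's narrowest function, which is odd and equals $-\log(1-x+x^2/2)$ on $[0,1]$. The zeros of $\widehat r_f$ form a compact interval, and $\widehat\mu_f$ denotes its midpoint. The function used in [6] is Catoni's widest one, which grows logarithmically. For a single mean the choice is immaterial. For a class it is not: the widest function fails in the examples of Sections 4.1 and 4.2.

**Remark (Other routes beyond Donsker classes).** Mendelson and Zinn [14] obtain a central limit theorem for every pregaussian class by modifying the empirical process along an admissible sequence, which depends on $P$. Bartl and Mendelson [4] attain the Gaussian width at finite sample sizes by robustly estimating the links of such a sequence. They assume that $d$ is known up to a constant factor and that the $L_4$ and $L_2$ norms are equivalent on differences. Kernel smoothing also yields limit theorems for certain non-Donsker classes under assumptions on the density; see Radulović and Wegkamp [19] and Giné and Nickl [8]. In contrast, $\widehat\mu_f$ uses only $\alpha$ and the numbers $f(X_1),\ldots,f(X_n)$. For limit theorems on robust risk minimizers in parametric models, see Minsker [16].

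Section 2 presents the results and Section 3 proves them. Section 4 treats potentials, a mixture model with unbounded likelihood, and a class on which every choice of $\alpha$ fails. The standard inequalities that we use are stated in the Appendix.

## 2. Main results

Write $[f]_y=\max(-y,\min(f,y))$. Our structural assumption concerns only these truncations. There are $A\ge1$, $b\ge1$ and $0\le w<2$ such that, for all $y\ge\sqrt v$, $\epsilon\in(0,1]$ and points $x_1,\ldots,x_u$,
$$\log N_\infty\Big(\big\{([f]_y(x_i))_{i\le u}:f\in\mathcal F\big\},\ \epsilon y\Big)\le A\epsilon^{-w}\log^b\frac{eu}\epsilon. \tag{2}$$
Here $N_\infty$ is the covering number in the maximum norm of $\mathbb R^u$. Condition (2) holds in the following cases.

- $\mathcal F$ is VC-subgraph of dimension $V\ge1$. Sauer's lemma, applied on a grid of at most $3/\epsilon$ levels, gives $w=0$, $b=1$ and $A$ of order $V$.
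- For each fixed $t$, the sets $\{f>t\}$ have VC dimension at most $V$ (the weak VC-major classes of Baraud [3]). Sauer's lemma at each level gives $w=b=1$.
- The classes $\{[f]_y/y\}$, $y\ge\sqrt v$, have fat-shattering dimension $O(\epsilon^{-w})$ uniformly in $y$. Then one may take $b=2$, by Alon et al. [2].
- $\gamma_1(\mathcal F,D)<\infty$, as in [6]. Then the $\epsilon$-entropy under $D$ is $O(1/\epsilon)$, and $w=1$.

Define
$$\kappa_n=\min\big\{k\ge1:\ \mathbb P\{N_m\ge k\}\le1/2\ \text{ for all } m\le n\big\}.$$
Below, $L$ denotes universal constants and $K$ denotes constants that depend only on $w$ and $b$.

**Theorem 1.** *Assume (1) and (2). Let $\delta\in(0,1)$ and suppose that $s=nv\alpha^2$ lies in $[1,n]$. Put $\lambda=\min\{\kappa_n\log(es),\log(en)\}$ and*
$$\Delta=\alpha v+\frac{\log(2/\delta)}{n\alpha}+\frac{\gamma_2(\mathcal F,d)}{\sqrt n}+\frac{KA\lambda^b}{s^{(2-w)/4}}\sqrt{\frac vn}.$$
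*If $L\Delta\le1/(4\alpha)$, then $\sup_f|\widehat\mu_f-m_f|\le L\Delta$ with probability at least $1-\delta$.*

For a VC-subgraph class, the choice $s=V\kappa_n\log(eV\kappa_n)+\log(2/\delta)$ gives a bound of order
$$\frac{\gamma_2(\mathcal F,d)}{\sqrt n}+\sqrt{\frac{v\big(V\kappa_n\log(eV\kappa_n)+\log(2/\delta)\big)}n}.$$

The next result shows that the number of large values has to appear in any such bound. Call a measurable $T:\mathbb R^n\to\mathbb R$ *monotone* if it is nondecreasing in each coordinate. Catoni's estimators, the median of means and trimmed means are all monotone. Call $T$ *$\eta$-accurate* if
$$\mathbb P\{|T(\xi_1,\ldots,\xi_n)-\mathbb E\xi_1|>\eta\}\le1/4$$
for all i.i.d. real variables with $\mathbb E\xi_1^2\le2v$. Write $T(f)=T(f(X_1),\ldots,f(X_n))$.

**Theorem 2.** *Assume only (1). Let $k,m$ be positive integers with $\mathbb P\{N_m\ge20k\}>1/2$. Set $n=200km$ and $\eta=\sqrt{kv/n}/600$. Then every monotone $\eta$-accurate estimator satisfies*
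$$\mathbb P\Big\{\sup_{f\in\mathcal F}|T(f)-m_f|\ge\eta\Big\}\ge\frac12.$$

Let $(G_f)$ be the centered Gaussian process with the covariance of $(f(X))$. The class is *pregaussian* if $G$ has a version that is tight in $\ell^\infty(\mathcal F)$. Any uniform central limit theorem presupposes this. The bias is controlled by
$$\beta(\alpha)=\sup_f\mathbb E\Big[(|f(X)|+2\sqrt v)^2\min\big\{\alpha(|f(X)|+2\sqrt v),1\big\}\Big],$$
and we consider parameters satisfying
$$\sqrt n\,\alpha_n\to\infty,\qquad \sqrt n\,\alpha_n\beta(\alpha_n)\to0. \tag{3}$$
A pregaussian class satisfying (1) is totally bounded in $L_2(P)$, so $\beta(\alpha)\to0$ as $\alpha\to0$. Hence (3) holds whenever $\sqrt n\alpha_n$ tends to infinity slowly enough.

**Theorem 3.** *Let $\mathcal F$ be a pregaussian class satisfying (1) and (2). The following are equivalent.*

1. *$N_n$ is bounded in probability.*
2. *For every sequence satisfying (3), $(\sqrt n(\widehat\mu_f-m_f))_{f\in\mathcal F}$ converges weakly to $G$ in $\ell^\infty(\mathcal F)$.*
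3. *With $\alpha=\sqrt{2/(nv)}$, one has $\sup_f|\widehat\mu_f-m_f|=O_P(n^{-1/2})$.*
4. *There are monotone estimators $T_n$, which are $O(n^{-1/2})$-accurate for large $n$, such that $\sup_f|T_n(f)-m_f|=O_P(n^{-1/2})$.*

*If $\mathcal F$ is bounded in $L_q(P)$ for some $q\in(2,3]$, then the weak convergence holds for $\alpha_n=n^{-a}$, $1/(2q-2)<a<1/2$, with no condition on $N_n$.*

Thus, under (2) and with slightly more than two moments, the existence of the Gaussian limit is all that is needed. With exactly two moments this is false, however $\alpha_n$ is chosen (Section 4.3).

The first condition can be checked with higher-order envelopes $F_k=\sup_f\min_{i\le k}|f(X_i)|$. Since $\mathbb E\binom{N_n}k\le\binom nk\mathbb P\{F_k>\sqrt{nv}\}$, it holds as soon as
$$\mathbb P\{F_k>t\}=O(t^{-2k})\quad\text{for some }k\ge1. \tag{4}$$

Theorem 3 contains the sufficiency part of Alexander's theorem under (1), and extends it to all classes satisfying (2). Indeed, if $N_n\to0$ in probability, then $\max_{i\le n}F(X_i)=o_P(\sqrt n)$. With Huber's function and $\sqrt n\alpha_n$ diverging slowly, all the $\widehat\mu_f$ then equal the empirical means with probability tending to one.

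The restriction $w<2$ is needed. Under the uniform distribution on $[0,1]$, consider the functions $|S|^{-1/2}\mathbf 1_S$ with $S$ finite and nonempty (an uncountable class, which causes no difficulty here). With $v=1$, it satisfies (2) with $w=2$, and $G=0$ and $N_n=0$. Yet $\sup_f\widehat\mu_f\ge n^{-1/2}$.

## 3. Proofs

By scaling, assume $v=1$. Following [6], let $\overline r_f(\mu)=\mathbb E\widehat r_f(\mu)$ and $X_f(\mu)=\widehat r_f(\mu)-\overline r_f(\mu)$. The assumptions on $\phi$ give $|\phi|\le1$ and $|\phi(x)-x|\le x^2\min(|x|,1)$, so
$$|\overline r_f(\mu)-(m_f-\mu)|\le\alpha\,\mathbb E\big[(f(X)-\mu)^2\min\{\alpha|f(X)-\mu|,1\}\big]. \tag{5}$$
In particular,
$$\text{Catoni's estimator is $z$-accurate if }z=3\alpha+5/\sqrt n\le1. \tag{6}$$
Indeed, for a variable with second moment at most $2$, the bias (5) at distance $z$ from the mean is at most $3\alpha$, and the variance of $\widehat r$ is at most $3/n$. Chebyshev's inequality bounds each one-sided error probability by $3/25$.

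The main work is to bound the Rademacher average of the truncated class. We first find a small set of observations that carries nearly all large values of all functions. This set then plays the role of an envelope.

In Sections 3.1–3.3 we adjoin the zero function to $\mathcal F$. This at most doubles $A$ and leaves $N_n$ unchanged. With $s$ and $\lambda$ as in Theorem 1, set
$$M=\frac3\alpha=3\sqrt{\frac ns},\qquad y_j=2^{-j}M,\qquad\epsilon_j=2^{-j}s^{-1/2},$$
$$\Lambda=A\lambda^b,\qquad\eta_j=\sqrt\Lambda\,(j+1)^{b/2}\epsilon_j.$$
Note that $\Lambda\ge\lambda\ge\log(es)\ge1$.

### 3.1. A small set that carries the large values

**Lemma 4.** *Let $1\le m\le n$ and $B\ge3$ be integers, and let $k=\kappa_n$. With probability at least $1-3/B$, there is $U\subset\{1,\ldots,2n\}$ with $|U|\le3k(20Bn/m)^k$ such that*
$$\#\{i\le2n:\ i\notin U,\ |f(X_i)|>\sqrt m\}<k\quad\text{for all }f\in\mathcal F.$$

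*Proof.* Call a set of $k$ observations *heavy* if some $|f|$ exceeds $\sqrt m$ at all of them. Let $U$ be the union of a maximal family of disjoint heavy sets. No heavy set is disjoint from $U$, so it remains to bound $|U|$.

Put $q=m/(20Bn)$. Suppose that, with probability greater than $3/B$, there are at least $3q^{-k}$ disjoint heavy sets. Draw $B$ independent samples of size $2n$. With probability at least $1-e^{-3}$, one of them contains that many. Now retain each of the $2nB$ observations independently with probability $q$. With conditional probability at least $1-e^{-3}$, one of these heavy sets is retained entirely. By Markov's inequality, at most $m$ observations are retained with probability at least $0.9$.

Hence, with probability at least $0.9-2e^{-3}>1/2$, at most $m$ observations are retained and they include a heavy set. But given the retained indices, the retained observations are i.i.d. This probability is therefore at most $\mathbb P\{N_m\ge k\}\le1/2$, a contradiction. ∎

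Taking $m=n$ shows that $N_n$ is bounded in probability if $\sup_n\kappa_n<\infty$. The converse is immediate.

The lemma also implies that, with probability at least $0.98$, there are sets $U_j\subset\{1,\ldots,2n\}$, $j\ge1$, with
$$\log(1+|U_j|)\le L\lambda j,\qquad\sup_f\#\{i\notin U_j:|f(X_i)|>y_j\}\le\lambda, \tag{7}$$
and such that $U_j$ contains all indices when $y_j<1$.

To see this, take all indices if $\lambda=\log(en)$ or $y_j<1$. In the latter case $n\le4^js$, so the size bound holds. In the remaining cases, apply the lemma with $m=\min(n,\lfloor y_j^2\rfloor)$ and $B=150\cdot2^j$. Then $n/m\le4^js$, and the failure probabilities sum to at most $0.02$.

### 3.2. Comparing empirical and true distances

The proof of the next lemma is the double-sampling argument of Vapnik and Chervonenkis, with traces counted only on the sets $U_j$.

**Lemma 5.** *With probability at least $0.9$, for all $f,g\in\mathcal F$ and all $j\ge0$ with $y_j\ge1$,*
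$$d_{\mathbb X}([f]_{y_j},[g]_{y_j})\le L\,d(f,g)+K\eta_j.$$

*Proof.* Write $h=|[f]_{y_j}-[g]_{y_j}|$. For $l\ge j$ let $K_{jl}=K\Lambda2^{w(l-j)}(l+1)^b$. We show that, with probability at least $0.9$, for all $f,g,j,l$,
$$\#\{i\le n:h(X_i)>y_l\}\le8n\,\mathbb P\{h(X)>y_l/2\}+K_{jl}. \tag{8}$$
Since $h\le2y_j$, we have
$$h^2\le4\sum_{l\ge j}y_l^2\mathbf 1\{h>y_l\},\qquad\sum_l y_l^2\mathbf 1\{h>y_l/2\}\le6h^2\le6(f-g)^2.$$
Also $\sum_{l\ge j}y_l^2K_{jl}\le Kn\eta_j^2$, because $w<2$. Multiplying (8) by $4y_l^2/n$ and summing over $l$ therefore proves the lemma.

Suppose that (8) fails for some $f,g,j,l$. By Markov's inequality, with conditional probability at least $1/2$ over $X_{n+1},\ldots,X_{2n}$,
$$\#\{i\in H:h(X_i)>y_l\}>4\,\#\{i\notin H:h(X_i)>y_l/2\}+K_{jl}, \tag{9}$$
where $H=\{1,\ldots,n\}$. It suffices to show that (9) holds for some $f,g,j,l$ with probability at most $0.05$. This probability is unchanged if $H$ is formed by choosing one index from each pair $\{i,n+i\}$, independently and uniformly. Condition on a double sample satisfying (7).

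Fix $j,l$. If $h>y_l$, then $|f|$ or $|g|$ exceeds $y_{l+1}$. So all but $2\lambda$ of the indices with $h(X_i)>y_l$ lie in $U_{l+1}$. On $U_{l+1}$, approximate $[f]_{y_j}$ and $[g]_{y_j}$ within $y_l/8$ using (2). Let $S$ be the set of indices in $U_{l+1}$ at which the two approximations differ by more than $3y_l/4$. Then
$$\{i\in U_{l+1}:h(X_i)>y_l\}\subset S\subset\{i:h(X_i)>y_l/2\},$$
so (9) implies $|S\cap H|-4|S\setminus H|>K_{jl}-2\lambda$.

For fixed $S$, the left side is a sum of independent terms. Each is $0$, or $-3$, or uniform on $\{1,-4\}$. Since $(e^{1/2}+e^{-2})/2<1$, the sum exceeds $x$ with probability at most $e^{-x/2}$.

By (2) and (7), the logarithm of the number of possible sets $S$ is at most $K'\Lambda2^{w(l-j)}(l+1)^b$, where $K'$ depends only on $w,b$. If the constant in $K_{jl}$ is large enough, the union bound for the pair $(j,l)$ is at most $e^{-l-5}$. These bounds sum to less than $0.02$ over $0\le j\le l$. Adding the probability $0.02$ that (7) fails completes the proof. ∎

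### 3.3. The expected supremum of the truncated process

Let $W$ be the centered Gaussian process with $\mathbb EW_fW_g=\mathbb Ef(X)g(X)$. Write $\ell(\mathcal F')=\mathbb E\sup_{f\in\mathcal F'}W_f$, and let $\varepsilon_i$ be independent random signs.

**Proposition 6.** *For every nonempty $\mathcal F'\subset\mathcal F$,*
$$\mathbb E\sup_{f\in\mathcal F'}\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i[f]_M(X_i)\le L\,\ell(\mathcal F')+K\Lambda s^{-(2-w)/4}.$$

*Proof.* With probability greater than $1/2$, the sample $X_1,\ldots,X_n$ satisfies Lemma 5 and admits sets $U_j\subset\{1,\ldots,n\}$ as in (7). Fix such a sample. Lemma 5 with $g=0$ and $j=0$ gives
$$d_{\mathbb X}([f]_M,0)\le K\sqrt\Lambda\quad\text{for all }f. \tag{10}$$

*Step 1: removing a few coordinates.* Let $J$ be the last index with $y_J\ge1$. Split $[f]_M$ into the layers
$$f^{(j)}=[f]_{y_j}-[f]_{y_{j+1}}\quad(0\le j<J),\qquad f^{(J)}=[f]_{y_J},$$
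and define $\widetilde f\in\mathbb R^n$ by
$$\widetilde f_i=\sum_{j=0}^Jf^{(j)}(X_i)\mathbf 1\{i\in U_{j+1}\}.$$
For $j<J$, the layer $f^{(j)}$ is bounded by $y_{j+1}$ and vanishes where $|f|\le y_{j+1}$. The set $U_{J+1}$ contains all indices. Thus (7) gives
$$\sum_{i=1}^n\big|[f]_M(X_i)-\widetilde f_i\big|\le\lambda M. \tag{11}$$

*Step 2: partitions.* Let $\mathcal B_0=\{\mathcal F\}$. For $l\ge1$, use (2) to construct a partition $\mathcal B_l$ such that any $f,g$ in one cell satisfy
$$|[f]_{y_j}-[g]_{y_j}|\le2\epsilon_ly_j\quad\text{on }U_{j+1},\qquad0\le j\le\min(l-1,J).$$
By (7), we may arrange that $\log|\mathcal B_l|\le K\Lambda l^{b+1}\epsilon_l^{-w}$. We claim that if $f,g$ share a cell of $\mathcal B_l$, $l\ge0$, then
$$n^{-1/2}\|\widetilde f-\widetilde g\|_2\le L\,d(f,g)+K\eta_l. \tag{12}$$

Each layer is a nondecreasing function of $f$. Hence the layers $j\ge l$, if there are any, contribute at most $|[f]_{y_l}-[g]_{y_l}|$ in each coordinate, and Lemma 5 applies.

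For the other layers put $z=\max(|[f]_M|,|[g]_M|)$. The layer $f^{(j)}$ is a $1$-Lipschitz function of $[f]_{y_j}$. So the layers $j<\min(l,J)$ contribute at most
$$\sum_j2\epsilon_ly_j\mathbf 1\{z>y_{j+1}\}\le8\epsilon_lz.$$
If $J<l$, the last layer contributes at most $2\epsilon_ly_J\le4\epsilon_l$. Together with (10), this proves (12).

*Step 3: Gaussian comparison.* Attach an independent standard normal variable $\zeta_{l,B}$ to each cell $B\in\mathcal B_l$, independently of $W$. Let $B_l(f)$ be the cell containing $f$. With the constants of (12), set
$$Z_f=\sqrt2\,LW_f+K\sum_{l\ge1}\eta_{l-1}\zeta_{l,B_l(f)}.$$
If $l$ is the first level that separates $f$ and $g$, then (12) at level $l-1$ gives
$$n^{-1}\|\widetilde f-\widetilde g\|_2^2\le2L^2d(f,g)^2+2K^2\eta_{l-1}^2\le\mathbb E(Z_f-Z_g)^2.$$
If no level separates them, the same comparison follows by letting $l\to\infty$ in (12). By (A1) and (A2),
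$$\mathbb E_\varepsilon\sup_{f\in\mathcal F'}\frac1{\sqrt n}\sum_i\varepsilon_i\widetilde f_i\le L\ell(\mathcal F')+K\sum_{l\ge1}\eta_{l-1}\sqrt{\log|\mathcal B_l|}.$$
The last sum is at most $K\Lambda\sum_l l^{b+1/2}\epsilon_l^{1-w/2}\le K\Lambda s^{-(2-w)/4}$. By (11), replacing $\widetilde f$ with $[f]_M$ costs at most $3\lambda s^{-1/2}$, which is absorbed by this term.

*Step 4: expectation.* Let $R=\mathbb E_\varepsilon\sup_{f\in\mathcal F'}\sum_i\varepsilon_i[f]_M(X_i)$. We have shown that $\mathbb P\{R\le R_0\}\ge1/2$, where $R_0/\sqrt n$ has the form claimed. By (A3), $\operatorname{Var}R\le M\,\mathbb ER$. Hence $\mathbb ER\le R_0+\sqrt{2M\,\mathbb ER}$, and so $\mathbb ER\le2R_0+2M$. ∎

### 3.4. From the process to the estimator

If $|\mu|\le2/\alpha$, then $\phi(\alpha(f-\mu))=\phi(\alpha([f]_M-\mu))$. Symmetrization, contraction and Proposition 6 therefore give, for any interval $I\subset[-2/\alpha,2/\alpha]$ and either sign,
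$$\mathbb E\sup_{f\in\mathcal F',\,\mu\in I}\pm\sqrt n\,X_f(\mu)\le L\big(\ell(\mathcal F')+|I|\big)+K\Lambda s^{-(2-w)/4}. \tag{13}$$

*Proof of Theorem 1.* Let $z=L\Delta\le1/(4\alpha)$ and $x=\log(2/\delta)$. Apply (13) with $I=[z-1,z+1]$, using $\ell(\mathcal F)\lesssim\gamma_2(\mathcal F,d)$ and $n^{-1/2}\le\alpha\le\Delta$. By (A4), with probability at least $1-\delta/2$,
$$\sup_fX_f(m_f+z)\le L_0\Big(\Delta+(1+z)\sqrt{\frac xn}+\frac x{n\alpha}\Big),$$
where $L_0$ is universal and does not depend on $L$. We have $\sqrt{x/n}\le\alpha+x/(n\alpha)\le\Delta$ and $x/n\le\alpha\Delta\le1/(4L)$. So the right side is at most $3L_0\Delta+L_0z/(2\sqrt L)$.

By (5),
$$\overline r_f(m_f+z)\le-z+\alpha(1+z^2)\le-3z/4+\Delta.$$
For $L$ large enough, it follows that $\widehat r_f(m_f+z)<0$, and hence $\widehat\mu_f\le m_f+z$, for all $f$. The lower deviation is treated in the same way. ∎

### 3.5. Planting large values

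A function with many large positive values on the sample might also have large negative values that compensate for them. To exclude this, we plant the positive values in a fresh sample and show that the distribution of the sample barely changes. The second-moment computation resembles the proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik [17].

*Proof of Theorem 2.* The hypothesis implies $m\ge20k$. After replacing $\mathcal F$ by $-\mathcal F$ and $T(x)$ by $-T(-x)$ if necessary, the following event has probability at least $1/4$: some $f$ exceeds $\sqrt m$ at $k$ of the points $X_1,\ldots,X_m$.

Condition on this event, select $k$ such points by a fixed rule, and put them in uniformly random order. Call the resulting tuple $Y$. Write $(m)_j=m(m-1)\cdots(m-j+1)$. Given the sample, any specified sequence of $j$ indices comes first with probability at most $1/(k)_j$. Summing over these sequences shows that $(Y_1,\ldots,Y_j)$ has a symmetric density $p_j$ with respect to $P^j$, and
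$$p_j\le4(m)_j/(k)_j.$$

Let $Q$ be the law of the sample of size $n$ obtained by placing $Y$ on a uniformly random $k$-set $I$ and filling the other positions independently from $P$. Its density with respect to $P^n$ is the average of $p_k(x_I)$ over $I$. If $|I\cap I'|=j$, then
$$\int p_k(x_I)p_k(x_{I'})\,dP^n=\int p_j^2\,dP^j\le\|p_j\|_\infty,$$
and the integral equals $1$ for $j=0$. Two independent $k$-sets meet in $j$ points with probability at most $\binom kj(k)_j/(n)_j$. Therefore
$$\chi^2(Q,P^n)\le4\sum_{j\ge1}\binom kj\Big(\frac mn\Big)^j\le4(e^{1/200}-1),$$
and the total variation distance between $Q$ and $P^n$ is less than $0.08$.

Now condition on $Y$. Let $f$ be the first function, in a fixed enumeration, that exceeds $\sqrt m$ on $Y$. Let $X_1',\ldots,X_n'$ be a fresh sample, whose entries outside $I$ fill the remaining positions. Let $I_0$ contain each index independently with probability $q=k/(10n)$. Couple $I_0$ and $I$, independently of everything else, so that $I_0\subset I$ whenever $|I_0|\le k$. Put
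$$\xi_i=\sqrt m\quad(i\in I_0),\qquad\xi_i=f(X_i')\quad(i\notin I_0).$$
These variables are i.i.d., with $\mathbb E\xi_1^2\le1+qm\le2$ and
$$\mathbb E\xi_1-m_f=q(\sqrt m-m_f)\ge q\sqrt m/2\ge2\eta.$$

The values of $f$ on the planted sample dominate $(\xi_i)$ coordinatewise, unless $|I_0|>k$ or $f(X_i')>\sqrt m$ for some $i\in I$. These exceptions have probabilities at most $0.1$ and $k/m\le0.05$. Monotonicity and accuracy now give $T(f)\ge m_f+\eta$ with probability at least $0.6$.

Thus $\{\sup_f|T(f)-m_f|\ge\eta\}$ has probability at least $0.6$ under $Q$, and at least $0.52$ under $P^n$. ∎

### 3.6. The central limit theorem and its converse

*Proof of Theorem 3.* Recall that statement 1 is equivalent to $\sup_n\kappa_n<\infty$. It implies statement 3 by Theorem 1 and (A5). Statement 3 implies statement 4 by (6).

If statement 1 fails, Theorem 2 applies along strictly increasing sequences $k_j,n_j$. This contradicts statement 4. It also contradicts statement 2. Indeed, let $\sqrt n\alpha_n\to\infty$ so slowly that (3) holds and $\sqrt{n_j}\alpha_{n_j}=o(\sqrt{k_j})$. By (6), Catoni's estimator has the accuracy required in Theorem 2 for large $j$, so its uniform error is not $O_P(n^{-1/2})$.

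It remains to prove weak convergence, either under statement 1 and (3), or in the setting of the last assertion. In the latter setting, (3) holds because $\beta(\alpha)=O(\alpha^{q-2})$. In both settings $\alpha_n\to0$ and $\Lambda s^{-(2-w)/4}\to0$.

Fix $\tau\in(0,1/2)$. Let $f_1,\ldots,f_N$ be a minimal $\tau$-net of $(\mathcal F,d)$, and let $\mathcal F_1,\ldots,\mathcal F_N$ be an associated partition. Put $I_l=[m_{f_l}-2\tau,m_{f_l}+2\tau]$. For $f\in\mathcal F_l$ and $\mu\in I_l$, the function
$$\alpha^{-1}\big[\phi(\alpha(f-\mu))-\phi(\alpha(f_l-m_{f_l}))\big]$$
has $L_2(P)$ norm at most $3\tau$ and is bounded by $2/\alpha=o(\sqrt n)$. Apply (13) and (A4) to each cell and each sign. With probability at least $1-\tau$,
$$\max_l\sup_{f\in\mathcal F_l,\,\mu\in I_l}\sqrt n\,|X_f(\mu)-X_{f_l}(m_{f_l})|\le e(\tau)+o(1),$$
where
$$e(\tau)=L\Big(\mathbb E\sup_{d(f,g)\le\tau}(W_f-W_g)+\tau\sqrt{\log(2N/\tau)}\Big).$$
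By (A5), $e(\tau)\to0$ as $\tau\to0$.

Let $S_l=n^{-1/2}\sum_i(f_l(X_i)-m_{f_l})$. The centered variable $\sqrt nX_{f_l}(m_{f_l})-S_l$ has variance tending to zero, by dominated convergence. Together with (5) and (3), this shows that on the event above
$$\big|\sqrt n\,\widehat r_f(\mu)-\sqrt n(m_f-\mu)-S_l\big|\le e(\tau)+o_P(1),$$
uniformly in $l$, $f\in\mathcal F_l$ and $\mu\in I_l$.

Taking $\mu=m_f\pm\tau$ shows that every $\widehat\mu_f$ lies in its interval $I_l$, outside an event of probability $\tau+o(1)$. We may then take $\mu=\widehat\mu_f$ and obtain
$$\limsup_n\mathbb P\Big\{\max_l\sup_{f\in\mathcal F_l}|\sqrt n(\widehat\mu_f-m_f)-S_l|>2e(\tau)\Big\}\le\tau.$$
The vector $(S_l)$ converges in law to $(G_{f_l})$. Also $\max_l\sup_{f\in\mathcal F_l}|G_f-G_{f_l}|\to0$ in probability as $\tau\to0$. Testing against bounded Lipschitz functions on $\ell^\infty(\mathcal F)$, and letting first $n\to\infty$ and then $\tau\to0$, completes the proof. ∎

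## 4. Applications

In the examples, parameters have rational coordinates and the poles are removed from the sample space. We use one observation repeatedly: *a VC-subgraph class bounded in $L_q(P)$, $q>2$, is pregaussian.* Indeed, $d(f,[f]_y)=O(y^{1-q/2})$ uniformly in $f$. By (A6), the covering numbers under $d$ are therefore polynomial, and (A5) applies.

### 4.1. Estimation of potentials

Let $X$ have a bounded density on $\mathbb R^p$, let $0<a<p/2$, and consider $f_\theta(x)=\|x-\theta\|^{-a}$. The envelope is infinite everywhere. Letting $\theta\to X_1$ shows that the uniform error of the empirical mean is infinite for every $n$. The same is true of Catoni's estimator with the widest truncation function.

**Corollary 7.** *For this class, all four statements of Theorem 3 hold. Moreover, there is a constant $C$, independent of $n$ and $\delta$, such that for $n\ge C\log(e/\delta)$ and $\alpha=\sqrt{\log(e/\delta)/(nv)}$, with probability at least $1-\delta$,*
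$$\sup_\theta\big|\widehat\mu_{f_\theta}-\mathbb E\|X-\theta\|^{-a}\big|\le C\sqrt{\frac{\log(e/\delta)}n}.$$

*Proof.* The class is a monotone transform of a set of quadratic polynomials, so it is VC-subgraph. It is bounded in $L_q(P)$ for $2<q<p/a$, so it is pregaussian. If $F_k>t$, then $X_2,\ldots,X_k$ lie within distance $2t^{-1/a}$ of $X_1$. This has probability $O(t^{-p(k-1)/a})$, so (4) holds for $k\ge p/(p-2a)$. Apply Theorems 1 and 3. ∎

For the Coulomb potential in $\mathbb R^3$, one may take $k=3$.

### 4.2. A normal mixture with unbounded likelihood

Let $\varphi_{\theta,\sigma}$ be the normal density with mean $\theta$ and variance $\sigma^2$. Consider the losses
$$f_{\theta,\sigma}=-\log\big(\tfrac12\varphi_{0,1}+\tfrac12\varphi_{\theta,\sigma}\big),$$
with no restriction on $\theta$ or on $\sigma>0$. As Kiefer and Wolfowitz [9] observed, the empirical risk is unbounded below, because the second component can collapse onto one observation. The same collapse makes Catoni's criterion with the widest function unbounded below.

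**Corollary 8.** *Suppose that $X$ has a bounded density and $\mathbb E|X|^5<\infty$. There is a constant $C$ such that, for $n$ and $\alpha$ as in Corollary 7, with probability at least $1-\delta$, every $\widehat f$ that minimizes $\widehat\mu_f$ to within $n^{-1/2}$ satisfies*
$$m_{\widehat f}-\inf_fm_f\le C\sqrt{\frac{\log(e/\delta)}n}.$$

*Proof.* The functions $\log\varphi_{\theta,\sigma}$ are quadratic polynomials, so the class is VC-subgraph by (A6). Since $\varphi_{\theta,\sigma}(x)\le1/|x-\theta|$,
$$-\log_+\frac1{|x-\theta|}\le f_{\theta,\sigma}(x)\le2+\frac{x^2}2.$$
Hence the class is bounded in $L_{5/2}(P)$ and is pregaussian. The expected number of indices with $2+X_i^2/2>\sqrt{nv}$ is bounded. Two values below $-\sqrt{nv}$ require two observations within distance $2e^{-\sqrt{nv}}$ of each other, an event whose probability tends to zero. Thus $N_n$ is bounded in probability, and Theorem 1 applies. ∎

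### 4.3. A pregaussian class on which every tuning fails

**Proposition 9.** *There is a pregaussian VC-subgraph class satisfying (1) such that, for every sequence $\alpha_n>0$, $\sqrt n\sup_f|\widehat\mu_f-m_f|$ is not bounded in probability.*

*Proof.* Let $P$ be uniform on $[0,1]$. For $\theta\in[0,1]$ put
$$f_\theta(x)=\psi(|x-\theta|),\qquad\psi(u)=u^{-1/2}\log^{-2}(e^4/u).$$
The function $\psi$ is decreasing on $(0,1]$. The class is therefore VC-subgraph, and it satisfies (1) with $v=1$. Since $d(f_\theta,[f_\theta]_y)^2=O(\log^{-3}y)$, its $\epsilon$-entropy under $d$ is $O(\epsilon^{-2/3})$ by (A6).

Divide $[0,1]$ into $B=\lceil m\log^5m\rceil$ equal intervals. For large $m$ we have $\psi(1/B)>\sqrt m$. For each fixed $k$, some interval contains $k$ of the first $m$ observations with probability tending to one. Indeed, for a Poisson sample of mean size $m/2$ the counts are independent, and $B(m/2B)^k\to\infty$. Thus $N_m\to\infty$ in probability.

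Choose pairs $(k_j,n_j)$ as in Theorem 2, with $k_j\ge j^8$ and $\sum_jj^4/n_j\le1$. Take disjoint intervals $E_j$ of length $j^4/n_j$, and adjoin the functions $h_j=j^{-3}\sqrt{n_j}\,\mathbf 1_{E_j}$. They have disjoint supports and $L_2$ norms $1/j$. The enlarged class is therefore VC-subgraph with a finite entropy integral, so it is pregaussian.

Let $n=n_j$ with $j$ large. If $\sqrt n\alpha_n\le32j^3$, then (6) and Theorem 2 give a uniform error of at least $j^4/(600\sqrt n)$ with probability at least $1/2$.

Otherwise, put $\rho=4j^4/n$, which tends to zero. With probability at least $3/4$, at most $\rho n$ observations fall in $E_j$. In that case
$$\alpha_n\widehat r_{h_j}(4\rho/\alpha_n)\le\rho+(1-\rho)\phi(-4\rho)<0.$$
Hence $\widehat\mu_{h_j}\le4\rho/\alpha_n\le j/(2\sqrt n)$, whereas $m_{h_j}=j/\sqrt n$. ∎

## Appendix

The following standard facts are used above. All index sets are countable.

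**(A1) Symmetrization and contraction** [5, Chapter 11; 11, Chapter 4]. One has $\mathbb E\sup_h\sum_i(h(X_i)-\mathbb Eh(X))\le2\,\mathbb E\sup_h\sum_i\varepsilon_ih(X_i)$. For $T\subset\mathbb R^n$, the quantity $\mathbb E\sup_{t\in T}\sum_i\varepsilon_it_i$ does not increase when a $1$-Lipschitz map is applied to the coordinates. It is at most $\sqrt{\pi/2}$ times its Gaussian analogue.

**(A2) Sudakov–Fernique inequality** [11, Chapter 3]. If centered Gaussian processes satisfy $\mathbb E(Y_f-Y_g)^2\le\mathbb E(Z_f-Z_g)^2$ for all $f,g$, then $\mathbb E\sup Y_f\le\mathbb E\sup Z_f$. The expected maximum of $N$ standard normal variables is at most $\sqrt{2\log N}$.

**(A3) Conditional Rademacher averages** [5, Section 3.3]. If $|h|\le M$ for all $h$, then $R=\mathbb E_\varepsilon\sup_h\sum_i\varepsilon_ih(X_i)$ satisfies $\operatorname{Var}R\le M\,\mathbb ER$.

**(A4) Bousquet's inequality** [5, Theorem 12.5]. Let the variables $h(X)$ be centered, bounded by $B$ in absolute value, and of variance at most $\sigma^2$. Then $Z=\sup_hn^{-1}\sum_ih(X_i)$ satisfies $Z\le2\,\mathbb EZ+\sigma\sqrt{2x/n}+2Bx/n$ with probability at least $1-e^{-x}$.

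**(A5) Gaussian processes** [11, Corollary 3.19 and Chapters 11–12; 20]. The quantities $\ell(\mathcal F)$ and $\gamma_2(\mathcal F,d)$ agree up to universal factors. Under (1), $\mathcal F$ is pregaussian if and only if $W$ has bounded, $d$-uniformly continuous paths. In that case $\ell(\mathcal F)<\infty$, and both $\mathbb E\sup_{d(f,g)\le\tau}(W_f-W_g)$ and $\tau\sqrt{\log N_d(\mathcal F,\tau)}$ tend to zero with $\tau$. A sufficient condition is $\int_0^1\sqrt{\log N_d(\mathcal F,\tau)}\,d\tau<\infty$.

**(A6) VC-subgraph classes** [21, Section 2.6]. Subsets of finite-dimensional function spaces are VC-subgraph. The property is preserved by monotone transformations, by adding a fixed function, and by finite unions. A VC-subgraph class of dimension $V\ge1$ bounded by $y$ has $L_2(P)$ covering numbers at most $(Ly/\epsilon)^{LV}$ for $\epsilon\le y$.
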